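# The Best Linear Rate of the Partial PPA S-ADMM with Constant Parameters on Strongly Convex Sharing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The partial PPA symmetric ADMM (P3SADMM) of Shen, Zuo and Yu solves $q$ subproblems in parallel without proximal terms and then takes an extension step. We ask how fast it can be made by tuning its five constant parameters. We study sharing problems with one arbitrary convex block and $q\ge2$ smooth strongly convex blocks of condition number $\kappa$. Writing the worst-case linear rate as $(K-1)/(K+1)$, we prove that every choice of parameters satisfies
$$K\ \ge\ \min\Big\{\kappa,\ \tfrac12+\sqrt{\tfrac14+\chi(\kappa-1)}\Big\},\qquad \chi=(\sqrt q+\sqrt{q-1})^2 .$$
On quadratic programs this bound is attained exactly when $\kappa\ge\chi$, and within an additive 4 otherwise. For nonquadratic functions it is attained up to an absolute constant factor, and up to a factor $1+o(1)$ as $\kappa/q\to\infty$. The best $K$ thus has order $\min\{\kappa,\sqrt{q\kappa}\}$. Among the parameters allowed by the original convergence theorem, the best $K$ has order $q\sqrt\kappa$.

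**Keywords:** Separable convex optimization, Multiple blocks, Symmetric ADMM, Linear convergence, Lower bound, Optimal parameters.

## 1 Introduction

We study the sharing problem
$$\min\Big\{f(x)+\sum_{j=1}^q g_j(y_j)\ \Big|\ Ax+\sum_{j=1}^q y_j=c\Big\},\qquad q\ge2. \tag{1.1}$$
Here $f$ is closed, proper and convex, so it may include a constraint on $x$, and $A$ has full column rank. Each $g_j:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa=L/\mu$. Let $\mathcal C$ be the class of these problems in all dimensions, for fixed $q,\mu,L$. Let $\mathcal Q\subset\mathcal C$ be the subclass in which $f$ and all $g_j$ are quadratic. The augmented Lagrangian is
$$\mathcal L_\beta(x,y,\lambda)=f(x)+\sum_j g_j(y_j)-\Big\langle\lambda,Ax+\sum_j y_j-c\Big\rangle+\frac\beta2\Big\|Ax+\sum_j y_j-c\Big\|^2 .$$

Minimizing $\mathcal L_\beta$ over the blocks in parallel can cause divergence [3]. One remedy is to add proximal terms, as in the Jacobi-proximal ADMM [4] and the generalized symmetric ADMM [5]. Another is to leave the subproblems intact and damp the resulting step [3, 6]. Shen, Zhang and Zhang [2] combined the two remedies, with at most three intact subproblems.

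Shen, Zuo and Yu [1] removed this limit by updating the multiplier twice. For (1.1), their method P3SADMM reads
$$\begin{cases}
\bar x=\arg\min_x\ \mathcal L_\beta(x,y^k,\lambda^k)+\frac{\sigma\beta}2\|A(x-x^k)\|^2,\\
\lambda^{k+\frac12}=\lambda^k-\tau\beta\big(A\bar x+\sum_j y_j^k-c\big),\\
\bar y_j=\arg\min_{y_j}\ \mathcal L_\beta(\bar x,y_1^k,\dots,y_j,\dots,y_q^k,\lambda^{k+\frac12}),\quad j=1,\dots,q,\\
\bar\lambda=\lambda^{k+\frac12}-s\beta\big(A\bar x+\sum_j\bar y_j-c\big),\\
w^{k+1}=w^k-\alpha(w^k-\bar w),
\end{cases}\tag{1.2}$$
where $w=(x,y,\lambda)$. Put $\gamma=\tau+s$. Their convergence theorem, which gives no rate, requires
$$\sigma>0,\qquad \gamma>0,\qquad |1+\tau|<2/\sqrt q, \tag{1.3}$$
and $0<\alpha<\bar\alpha$, where $\bar\alpha$ is the smaller root of
$$(2-\alpha)(2-\alpha\gamma)(1-\tau q)=q(1-\tau)^2. \tag{1.4}$$
They suggest that intact subproblems may make the method faster.

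For two blocks, optimal parameters and tight or nearly tight rates are known from Ghadimi et al. [7], Nishihara et al. [8], and Giselsson and Boyd [9]. For parallel multi-block schemes, linear convergence was proved by Hong and Luo [6] with a small dual stepsize, and by Choi and Choi [10] with proximal terms. To our knowledge, the best rate of (1.2) and its dependence on $q$ have not been determined.

For a parameter vector $\Pi=(\beta,\sigma,\tau,s,\alpha)$ and a class $\mathcal S$, define
$$\rho(\Pi,\mathcal S)=\sup_{\text{problem in }\mathcal S}\ \sup_{w^0}\ \limsup_{k\to\infty}\|w^k-w^*\|^{1/k},\qquad K(\Pi,\mathcal S)=\frac{1+\rho}{1-\rho},$$
where $w^*$ is the saddle point and $K=\infty$ if $\rho\ge1$. For large $K$, reducing the error by a factor $e$ takes asymptotically about $K/2$ iterations. The central quantity of this paper is
$$K^*=\min\Big\{\kappa,\ \tfrac12+\sqrt{\tfrac14+\chi(\kappa-1)}\Big\},\qquad \chi=(\sqrt q+\sqrt{q-1})^2. \tag{1.5}$$
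We prove that $K\ge K^*$ for all constant parameters. Equality is attained on $\mathcal Q$ when $\kappa\ge\chi$, and asymptotically on $\mathcal C$ as $\kappa/q\to\infty$.

We also find the cost of each restriction in [1]. On both $\mathcal Q$ and $\mathcal C$, the following orders hold up to absolute constants.

| Parameter set | Order of the best $K$ |
|---|---|
| $\mathcal P_1$: $\beta>0$, (1.3) and $0<\alpha<\bar\alpha$, as in [1] | $q\sqrt\kappa$ |
| $\mathcal P_2$: $\beta>0$, (1.3) and any $\alpha>0$ | $\min\{\kappa,\ q\sqrt\kappa\}$ |
| $\mathcal P_3$: any $\beta,\alpha>0$, $\sigma\ge0$, $\tau,s\in\mathbb R$ | $\min\{\kappa,\ \sqrt{q\kappa}\}$ |

Section 2 normalizes the iteration and collects some identities. Section 3 proves the lower and upper bounds. Section 4 gives numerical values, and Section 5 concludes.

## 2 Preliminaries

Eliminating $y$ from (1.1) leaves $f$ plus a smooth strongly convex function of $x$. Hence there is a unique saddle point $w^*$, with $\lambda^*=\nabla g_j(y_j^*)$. Put
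$$u=A(x-x^*),\qquad v_j=y_j-y_j^*,\qquad \phi=\mu/\beta,$$
and from now on write $\lambda$ for $(\lambda-\lambda^*)/\beta$ and $w$ for $(u,v,\lambda)$. Define
$$F(u)=\frac{f(x)-f(x^*)-\langle\lambda^*,u\rangle}\beta,\qquad G_j(v_j)=\frac{g_j(y_j)-g_j(y_j^*)-\langle\lambda^*,v_j\rangle}\beta,$$
with $F=+\infty$ off the range of $A$. These functions are nonnegative and vanish at $0$. Each $G_j$ is $\phi$-strongly convex with a $\kappa\phi$-Lipschitz gradient.

We use the abbreviations
$$V=\sum_jv_j,\quad d_j=\bar v_j-v_j,\quad D=\sum_jd_j,\quad \bar V=V+D,\quad r=\bar u+V.$$
The first four lines of (1.2) are equivalent to
$$\begin{cases}
a:=\lambda-r-\sigma(\bar u-u)\in\partial F(\bar u),\\
b_j:=\lambda-(1+\tau)r-d_j=\nabla G_j(\bar v_j),\\
\bar\lambda=\lambda-\gamma r-sD.
\end{cases}\tag{2.1}$$
With $T(w)=w-\bar w$, the next iterate is $w^+=w-\alpha T(w)$. On $\mathcal Q$ the map $T$ is linear, and the rate on a given problem is the spectral radius of $I-\alpha T$.

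The symbols $v,d,b$ denote stacked vectors, so $\|D\|^2\le q\|d\|^2$. Let $\hat b=\frac1q\sum_jb_j$. Convexity of $F$ and the standard inequality for smooth strongly convex functions [11, Theorem 2.1.12] give
$$\langle a,\bar u\rangle\ge F(\bar u)\ge0,\qquad \langle b,\bar v\rangle\ge\frac\kappa{\kappa+1}\Big(\phi\|\bar v\|^2+\frac q{\kappa\phi}\|\hat b\|^2\Big). \tag{2.2}$$

For real $m\le M$, let $\mathbb D(m,M)$ be the closed complex disk with diameter $[m,M]$. Adding two such disks adds their endpoints. A real Möbius map with no pole in $[m,M]$ maps $\mathbb D(m,M)$ onto the disk whose diameter joins the images of $m$ and $M$. If its pole lies in $(m,M)$, it maps the complement of $\mathbb D(m,M)$ into that disk.

Finally, set
$$M_q=q+\sqrt{q(q-1)},\qquad \ell(\zeta)=\gamma-(1+\gamma)\zeta,$$
$$\Psi(\zeta)=\frac{q\gamma}\zeta+\frac{q-1}{\zeta-1}-1=\frac1{1-\zeta}\Big(\zeta+\frac{q\ell(\zeta)}\zeta\Big), \tag{2.3}$$
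$$h_\varphi(\zeta)=(1+\varphi)\zeta^2-\big(q(1+\gamma)+\varphi\big)\zeta+q\gamma=\zeta(\zeta-1)\big(\varphi-\Psi(\zeta)\big). \tag{2.4}$$

**Lemma 2.1** *(i) We have $2q\le\chi\le4q$ and $M_q^2=q\chi$. For $M>1$,*
$$\frac{M-q}{M(M-1)}\le\frac1\chi,\qquad\text{with equality at }M=M_q. \tag{2.5}$$

*(ii) If $\kappa\le\chi$, then $K^*=\kappa$. If $\kappa\ge\chi$, then*
$$K^*(K^*-1)=\chi(\kappa-1),\qquad K^*\ge\chi,\qquad \sqrt{\chi\kappa}\le K^*\le\sqrt{\chi\kappa}+\tfrac12 .$$

*(iii) If $0<m<1<M$ and $K=M/m$, then*
$$\begin{aligned}\Psi(m)-K\Psi(M)&=(K-1)\Big(1-\frac{q-1}{(1-m)(M-1)}\Big)\\&=\frac m{1-m}\Big(1-K+K(K-1)\frac{M-q}{M(M-1)}\Big).\end{aligned}\tag{2.6}$$

**Proof** The definitions give $4(q-1)\le\chi\le4q$, $M_q^2=q\chi$ and $2M_q=\chi+1$. Therefore $M(M-1)-\chi(M-q)=(M-M_q)^2$, which proves (i).

The second entry in the minimum (1.5) is the root $K\ge1$ of $K(K-1)=\chi(\kappa-1)$. Comparing $\chi(\kappa-1)$ with $\kappa(\kappa-1)$ and $\chi(\chi-1)$, and writing $K^2=\chi\kappa+K-\chi$, gives (ii).

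In (iii) the terms containing $\gamma$ cancel. The first equality then follows from $(M-1)+K(1-m)=K-1$, and the second from $1/m=K/M$. □

## 3 The best rate of P3SADMM

We first give the tuned method and then prove the lower and upper bounds.

### 3.1 Algorithm

**Algorithm: tuned P3SADMM for $\mathcal Q$, with $\kappa\ge\chi$.** Put $m=M_q/K^*$ and $\phi=m/(1-m)$. Run (1.2) with
$$\beta=\frac\mu\phi,\qquad \sigma=\tau=0,\qquad s=1+\frac{M_q\phi}q,\qquad \alpha=\frac2{m+M_q}. \tag{3.1}$$

**Remark 3.1** Theorems 3.1 and 3.3 show that (3.1) is optimal in $\mathcal P_3$. In this regime the intermediate multiplier update therefore gives no worst-case gain. The value $\tau=0$ violates (1.3) for every $q\ge4$.

Two classical methods indicate the scale of $K^*$.

- Peaceman–Rachford splitting applied to the sharing form of (1.1) also solves one $x$-subproblem and $q$ parallel proximal subproblems per iteration [12, Section 7.3]. It achieves $K\le\sqrt\kappa$ for every $q$ [9]. As $\kappa/q\to\infty$, the best $K$ of P3SADMM exceeds $\sqrt\kappa$ by the factor $\sqrt q+\sqrt{q-1}$.
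- Tseng's alternating minimization algorithm [13] is the proximal gradient method on the dual of (1.1), so it achieves $K\le\kappa$. For $\kappa\le\chi$, no constant parameters in (1.2) improve on this guarantee.

### 3.2 Lower bounds

As in [8, 9], the hard problems are quadratic. Here one scalar constraint suffices.

**Lemma 3.1** *Let $\Pi\in\mathcal P_3$ and $\rho=\rho(\Pi,\mathcal Q)<1$. Put $m=(1-\rho)/\alpha$ and $M=(1+\rho)/\alpha$. Then $0<m<1<M$, $\gamma>0$, and*
$$\phi\ge\frac m{1-m},\qquad \phi\ge\Psi(M),\qquad \kappa\phi\le\Psi(m). \tag{3.2}$$
*If $\Pi\in\mathcal P_2$, then also*
$$\phi\ge qm/12. \tag{3.3}$$

**Proof** Take $n=1$, $A=1$, $c=0$, $F(u)=\psi u^2/2$ and $G_j(v_j)=\varphi v_j^2/2$, where $\psi\ge0$ and $\varphi\in\{\phi,\kappa\phi\}$. Every eigenvalue $\zeta$ of $T$ satisfies $|1-\alpha\zeta|\le\rho$, that is, $\zeta\in\mathbb D(m,M)$.

If $u=\lambda=V=0$, then (2.1) gives $\bar u=\bar\lambda=0$ and $\bar v_j=v_j/(1+\varphi)$. Since $q\ge2$, the number $\phi/(1+\phi)$ is an eigenvalue for $\varphi=\phi$. This proves $m<1$ and the first inequality in (3.2).

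Next let $\psi\to\infty$. Since $\bar u=(\lambda-V+\sigma u)/(1+\sigma+\psi)$, the matrix $T$ converges to the one with $\bar u=0$. The eigenvalues of the limit also lie in $\mathbb D(m,M)$. On the invariant subspace $u=0$, $v_1=\dots=v_q$, the limit acts by
$$(V,\lambda)\mapsto(-D,\ \gamma V+sD),\qquad D=\frac{q\lambda-(q(1+\tau)+\varphi)V}{1+\varphi}.$$
Its characteristic polynomial is $h_\varphi/(1+\varphi)$. Because $h_\varphi(1)=1-q<0$, the roots are real and lie on opposite sides of $1$. Both belong to $[m,M]$, so
$$M>1,\qquad q\gamma=h_\varphi(0)>0,\qquad h_\varphi(m)\ge0,\qquad h_\varphi(M)\ge0.$$
By (2.4), $\Psi(M)\le\varphi\le\Psi(m)$. This completes (3.2).

Now let $\Pi\in\mathcal P_2$. For $q\le3$, (3.3) follows from $\phi\ge m$. For $q\ge4$, condition (1.3) gives $\tau<0$, $s>\gamma$ and
$$1-q\tau>(\sqrt q-1)^2\ge q/4.$$
Take $\psi=0$ and $\varphi=\phi$, and restrict $T$ to the three-dimensional invariant subspace $v_1=\dots=v_q$. Solving $T(u,V,\lambda)=(t_1,t_2,t_3)$ by (2.1) yields
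$$r=\frac{t_3+st_2}\gamma,\quad \lambda=r-\sigma t_1,\quad V=t_2+\frac{t_2-q\tau r-q\sigma t_1}\phi,\quad u=t_1+r-V.$$
All three eigenvalues have modulus at least $m$. Hence
$$\frac3m\ge\operatorname{tr}T^{-1}=2+\frac1\gamma+\frac{1+q\sigma-q\tau s/\gamma}\phi\ge\frac q{4\phi},$$
which is (3.3). □

**Theorem 3.1** *For every $\Pi\in\mathcal P_3$, we have $K(\Pi,\mathcal C)\ge K(\Pi,\mathcal Q)\ge K^*$.*

**Proof** Write $K=K(\Pi,\mathcal Q)$. There is nothing to prove if $K\ge\kappa$. Otherwise Lemma 3.1 applies with $K=M/m$, and
$$(\kappa-K)\frac m{1-m}\le(\kappa-K)\phi\le\Psi(m)-K\Psi(M). \tag{3.4}$$
The second form of (2.6), together with (2.5), gives $\kappa-1\le K(K-1)/\chi$. Thus $K\ge K^*$. □

**Theorem 3.2** *We have*
$$K(\Pi,\mathcal Q)\ge\tfrac14\min\{\kappa,q\sqrt\kappa\}\quad\text{for }\Pi\in\mathcal P_2,\qquad K(\Pi,\mathcal Q)\ge\tfrac17q\sqrt\kappa\quad\text{for }\Pi\in\mathcal P_1.$$

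**Proof** We may assume $\rho<1$. Let $\Pi\in\mathcal P_2$ and suppose $K\le\kappa/2$. By (3.3), (3.4), the first form of (2.6), and (2.5),
$$\frac\kappa2\cdot\frac{qm}{12}\le(K-1)\frac{M-q}{M-1}\le\frac{KM}\chi .$$
Hence $K^2\ge q\chi\kappa/24\ge q^2\kappa/12$, which proves the first assertion.

Let $\Pi\in\mathcal P_1$. The condition on $\tau$ in (1.3) is equivalent to $4(1-\tau q)>q(1-\tau)^2$. So $1-\tau q>0$, and $\bar\alpha\le\min\{2,2/\gamma\}$. By (1.4) and the identity
$$q^2(1-\tau)^2-4(q-1)(1-\tau q)=\big(q(1+\tau)-2\big)^2,$$
we obtain $(1-\alpha/2)(1-\alpha\gamma/2)>1-1/q$. Both factors lie in $(0,1)$, so $\alpha<2/q$ and $\alpha\gamma<2/q$.

Lemma 3.1 gives $\kappa qm/12\le\kappa\phi\le\Psi(m)<q\gamma/m$. Consequently
$$(1-\rho)^2=\alpha^2m^2\le\frac{12\alpha^2\gamma}\kappa<\frac{48}{q^2\kappa}.$$
Since $K\ge1/(1-\rho)$, the second assertion follows. □

**Remark 3.2** These lower bounds also apply to the general model of [1]. Take all its matrices $B_j$ equal to the identity and constrain any further first-group blocks to $\{0\}$.

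### 3.3 Convergence analysis for quadratic programs

For general quadratic data, the Hessians need not commute and $T$ can have complex eigenvalues. The next lemma shows that the necessary conditions (3.2) are nevertheless sufficient in the range we need. The averaging step in Case 1 is the idea behind Walsh's coincidence lemma; see [14].

**Lemma 3.2** *Let $\sigma=\tau=0$. Suppose that $0<m<1$, $M\ge2$, $1\le\gamma\le M$, and (3.2) holds. Then, for every problem in $\mathcal Q$, all eigenvalues of $T$ lie in $\mathbb D(m,M)$.*

**Proof** Put $\omega=\gamma/(1+\gamma)$, the zero of $\ell$. From (3.2) we have $\Psi(m)\ge m/(1-m)$, so (2.3) gives $\ell(m)\ge0$. Thus $m\le\omega<1$.

Suppose that $Tw=\zeta w$ for a complex vector $w\ne0$ and some $\zeta\notin\mathbb D(m,M)$. In particular $\zeta\notin\{1,\gamma,\omega\}$. Let $S_j=\nabla^2G_j$. Substituting $\bar w=(1-\zeta)w$ in (2.1) gives
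$$\big(\zeta I+(\zeta-1)S_j\big)v_j=-a,\qquad \zeta a+(\zeta-\gamma)\bar u=\ell(\zeta)V. \tag{3.5}$$
The map $\varphi\mapsto\varphi/(1+\varphi)$ sends $\mathbb D(\phi,\kappa\phi)$ into $\mathbb D(m,1)$. Therefore
$$\zeta+(\zeta-1)\varphi\ne0\qquad\text{for all }\varphi\in\mathbb D(\phi,\kappa\phi), \tag{3.6}$$
and the matrices in (3.5) are invertible. If $a=0$, we would get $v=0$, $\bar u=0$, $u=0$ and $\lambda=a+r=0$. So we may normalize $\|a\|=1$.

Write $\bar u=Az$. The $x$-subproblem gives $A^{T}a=\beta^{-1}\nabla^2f\,z$. Hence $\psi:=a^{H}\bar u$ is real and nonnegative, where $H$ denotes conjugate transpose. Multiply the second equation in (3.5) by $a^H$ and diagonalize each $S_j$ separately. This gives
$$\zeta+\psi(\zeta-\gamma)=-q\ell(\zeta)\sum_i\frac{\nu_i}{\zeta+(\zeta-1)\varphi_i}, \tag{3.7}$$
where $\nu_i>0$, $\sum_i\nu_i=1$ and $\varphi_i\in[\phi,\kappa\phi]$. The left side equals $(1+\psi)(\zeta-\pi)$, with $\pi=\gamma\psi/(1+\psi)$.

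*Case 1: $\pi<m$.* By (3.6), the image of $\mathbb D(\phi,\kappa\phi)$ under $\varphi\mapsto1/(\zeta+(\zeta-1)\varphi)$ is a disk, and hence convex. So the sum in (3.7) equals $1/(\zeta+(\zeta-1)\varphi_0)$ for some $\varphi_0\in\mathbb D(\phi,\kappa\phi)$. In particular $\zeta\ne\pi$. Solving for $\varphi_0$ gives
$$\varphi_0=\Psi_\psi(\zeta):=\frac1{1-\zeta}\Big(\zeta+\frac{q\ell(\zeta)}{\zeta+\psi(\zeta-\gamma)}\Big)=-1+\frac{c_1}{\zeta-1}+\frac{c_2}{\zeta-\pi},$$
where
$$c_1=\frac q{(1+\psi)(1-\pi)}-1,\qquad c_2=\frac{q\ell(\pi)}{(1+\psi)(1-\pi)}.$$
Both are positive, because $\pi<\omega$ and $(1+\psi)(1-\pi)=1-\psi(\gamma-1)\in(0,1]$.

We have $M+\psi(M-\gamma)\ge M$, $\ 0<m+\psi(m-\gamma)\le m$ and $\ell(M)<0\le\ell(m)$. It follows that
$$\Psi_\psi(M)\le\Psi(M)\le\phi\le\kappa\phi\le\Psi(m)\le\Psi_\psi(m).$$
Thus $\varphi_0\in\mathbb D(\Psi_\psi(M),\Psi_\psi(m))$. Since $\zeta\notin\mathbb D(m,M)$ and $1\in(m,M)$, we also have
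$$-\frac{c_1}{\zeta-1}\in\mathbb D\Big(-\frac{c_1}{M-1},-\frac{c_1}{m-1}\Big).$$
Adding the two disks yields
$$\frac{c_2}{\zeta-\pi}=\varphi_0+1-\frac{c_1}{\zeta-1}\in\mathbb D\Big(\frac{c_2}{M-\pi},\frac{c_2}{m-\pi}\Big).$$
As $\pi<m$, this means $\zeta\in\mathbb D(m,M)$, a contradiction.

*Case 2: $\pi\ge m$.* With $\theta_i=\varphi_i/(1+\varphi_i)\in[m,1)$, equation (3.7) becomes
$$\frac{\zeta-\pi}{\zeta-\omega}=1+\frac{\omega-\pi}{\zeta-\omega}=\sum_i\frac{\nu_i'}{\zeta-\theta_i},\qquad \nu_i'>0. \tag{3.8}$$

If $\zeta$ is real and $\zeta<m$, the left side is positive and the right side is negative, which is impossible.

If $\zeta$ is real and $\zeta>M$, then (3.7) gives $\zeta\le-q\ell(\zeta)/(\zeta+(\zeta-1)\phi)$, that is, $h_\phi(\zeta)\le0$. This is impossible because $h_\phi$ is convex and $h_\phi(1)<0\le h_\phi(M)$.

If $\zeta$ is not real, let $W=\sum_i\nu_i'/|\zeta-\theta_i|^2$. Let $\theta\ge m$ be the mean of the $\theta_i$ weighted by the terms of this sum. The imaginary part of (3.8) gives $\omega-\pi=W|\zeta-\omega|^2$. The real part then gives $W(\omega-\theta)=1$. Hence $\omega-\pi$ and $\omega-\theta$ are positive, and
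$$|\zeta-\omega|^2=(\omega-\pi)(\omega-\theta)\le(\omega-m)^2 .$$
So $\zeta\in\mathbb D(m,2\omega-m)\subset\mathbb D(m,M)$, again a contradiction. □

**Theorem 3.3** *If $\kappa\ge\chi$, the parameters (3.1) satisfy $K(\Pi,\mathcal Q)=K^*$. If $\kappa<\chi$, some $\Pi\in\mathcal P_3$ satisfies $K(\Pi,\mathcal Q)\le K^*+4$.*

**Proof** Under the hypotheses of Lemma 3.2, the step $\alpha=2/(m+M)$ gives $K(\Pi,\mathcal Q)\le M/m$.

Let $\kappa\ge\chi$, and use (3.1) with $M=M_q$. Since $K^*\ge\chi$,
$$m\le\frac{\sqrt q}{\sqrt q+\sqrt{q-1}}<1,\qquad \phi\le\sqrt{\frac q{q-1}},\qquad 1\le\gamma\le2+\sqrt{\frac q{q-1}}\le2+\sqrt2\le M_q.$$
The identity $q/M_q+(q-1)/(M_q-1)=1$ gives $\Psi(M_q)=\phi$. Then (2.6) and the equality case of (2.5) give
$$\Psi(m)=\phi\Big(1+\frac{K^*(K^*-1)}\chi\Big)=\kappa\phi .$$
Thus Lemma 3.2 applies and $K\le K^*$. Theorem 3.1 gives equality.

For $\kappa<\chi$, take $\sigma=\tau=0$, $m=\frac12$, $\gamma=M=\frac\kappa2+2$ and
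$$\phi=\Psi(M)=\frac{(q-1)M}{M-1}\ge1.$$
Then $\Psi(m)=2q(M-1)+1$, so $\Psi(m)/\phi\ge2(M-1)^2/M\ge2M-4=\kappa$. Lemma 3.2 gives $K\le2M=\kappa+4$. □

### 3.4 Convergence analysis for general convex functions

The contraction argument of [1] does not cover $\tau=0$ when $q\ge4$. We therefore add a multiple of the augmented Lagrangian to the squared distance. Augmented Lagrangian values are also used to measure progress in [6].

**Lemma 3.3** *Let $\kappa\ge64q$ and $\varepsilon=(q/\kappa)^{1/4}$. The parameters*
$$\beta=\sqrt{\mu L/q},\qquad \sigma=\tau=0,\qquad s=1,\qquad \alpha=2(1-\varepsilon)/M_q$$
*satisfy $K(\Pi,\mathcal C)\le(1+24\varepsilon)\sqrt{\chi\kappa}$.*

**Proof** Put $\delta=\varepsilon^2\le1/8$. Then $\phi=q/(\kappa\phi)=\delta$ and $0<\alpha<1$. Here (2.1) gives
$$a=\lambda-r,\qquad b_j=a-d_j,\qquad \lambda^+=\lambda-\alpha(r+D),\qquad v^+=v+\alpha d.$$
Define $E=\frac12\|\lambda\|^2+\frac12\|v\|^2$, $\ G(v)=\sum_jG_j(v_j)$, and
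$$J=\min_{u'}\Big\{F(u')-\langle\lambda,u'+V\rangle+\tfrac12\|u'+V\|^2\Big\}=F(\bar u)+\tfrac12\|a\|^2-\tfrac12\|\lambda\|^2 .$$

*Step 1: three one-step estimates.* Since
$$\langle a,\bar u\rangle+\langle b,\bar v\rangle=\langle\lambda-r,r+D\rangle-\langle d,v\rangle-\|d\|^2,$$
we have
$$\frac{E^+-E}\alpha=-\langle a,\bar u\rangle-\langle b,\bar v\rangle-\langle r,r+D\rangle-\|d\|^2+\frac\alpha2\big(\|r+D\|^2+\|d\|^2\big). \tag{3.9}$$
Use $u'=\bar u$ as a trial point in $J^+$. With $\langle a,D\rangle=\langle b,d\rangle+\|d\|^2$, this gives
$$\frac{J^+-J}\alpha\le-\langle b,d\rangle-\|d\|^2+\langle r+D,r+\alpha D\rangle+\frac\alpha2\|D\|^2. \tag{3.10}$$
Convexity gives $G(v^+)\le(1-\alpha)G(v)+\alpha G(\bar v)$. It also gives $G(\bar v)\le G(v)+\langle b,d\rangle$ and $G(\bar v)\le\langle b,\bar v\rangle$. Averaging the last two bounds with weights $1-2\delta$ and $2\delta$, we obtain
$$\frac{G(v^+)-G(v)}\alpha\le-2\delta G(v)+(1-2\delta)\langle b,d\rangle+2\delta\langle b,\bar v\rangle. \tag{3.11}$$

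*Step 2: the Lyapunov function.* Let $\eta=1-2/q$ and $\eta'=\eta/(1-2\delta)$. Set
$$\Phi=E+\eta J+\eta'G(v)=\tfrac12N+\eta F(\bar u)+\eta'G(v),\qquad N=\tfrac2q\|\lambda\|^2+\eta\|a\|^2+\|v\|^2 .$$
Combining (3.9)–(3.11), the terms $\langle b,d\rangle$ cancel. By (2.2),
$$\frac{\Phi^+-\Phi}\alpha\le-F(\bar u)-2\delta\eta'G(v)-(1-2\delta\eta')\langle b,\bar v\rangle-R_\alpha, \tag{3.12}$$
where
$$R_\alpha=(1-\eta)\langle r,r+D\rangle+(1+\eta)\|d\|^2-\frac\alpha2\Big(\|r+D\|^2+\|d\|^2+2\eta\langle r,D\rangle+3\eta\|D\|^2\Big).$$

Put $t=\sqrt{1-1/q}>\frac12$. Then $1/M_q=1-t$ and $\eta=2t^2-1$. Comparing coefficients shows that
$$R_{2/M_q}=(1-t)(1+2t)\|r+(1-t)D\|^2+(2t-1)(1+t)\Big(\|d\|^2-\frac{\|D\|^2}q\Big)\ge0 .$$
Let $Z=\|r\|^2/q+\|d\|^2$. The inequality $\langle r,D\rangle\ge-\frac34\|r\|^2-\frac13\|D\|^2$ gives $R_0\ge Z/3$. Since $R_\alpha$ is affine in $\alpha$, it follows that $R_\alpha\ge\varepsilon Z/3$.

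*Step 3: contraction.* Let $Y=\|\bar v\|^2+\|\hat b\|^2$. Using (2.2), $\delta\le1/8$ and $1/\kappa\le\delta^2/2$, we get
$$(1-2\delta\eta')\langle b,\bar v\rangle\ge\frac{1-4\delta}{1-2\delta}\cdot\frac{\delta Y}{1+\delta^2/2}\ge\frac{\delta Y}{1+5\delta}.$$
Next, decompose
$$(\lambda,a,v)=(\hat b,\hat b,\bar v)+(D/q+r,\ D/q,\ -d).$$
In the norm that defines $N$, the first vector has squared length $Y$ and the second has squared length at most $4Z$. The triangle and Cauchy–Schwarz inequalities give
$$N\le\big(\sqrt Y+2\sqrt Z\big)^2\le\Big(\frac{1+5\delta}\delta+\frac{12}\varepsilon\Big)\Big(\frac{\delta Y}{1+5\delta}+\frac{\varepsilon Z}3\Big).$$
The first factor on the right is at most $1/\delta'$, where $\delta'=\delta/(1+14\varepsilon)$. Substituting in (3.12) yields
$$\Phi^+\le(1-2\alpha\delta')\Phi .$$

Hence $(v^k,\lambda^k)$ converges with rate at most $1-\alpha\delta'$. The same holds for $u^k$, because $u^+=(1-\alpha)u+\alpha\bar u$ and $\|\bar u\|=\|\operatorname{prox}_F(\lambda-V)\|\le\|\lambda-V\|$. Finally, $M_q/\delta=\sqrt{\chi\kappa}$ and $\varepsilon\le8^{-1/2}$, so
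$$K\le\frac2{\alpha\delta'}=\frac{1+14\varepsilon}{1-\varepsilon}\sqrt{\chi\kappa}\le(1+24\varepsilon)\sqrt{\chi\kappa}.\qquad\square$$

For the remaining upper bounds, we add a small term to the squared norm used in [1].

**Lemma 3.4** *Let $\beta=\sqrt{\mu L}/q$, $\sigma=1$, $\tau=-1$, $s=2$ and $0<\alpha\le1/(18\min\{q,\sqrt\kappa\})$. Then $K(\Pi,\mathcal C)\le80\sqrt\kappa/\alpha$.*

**Proof** Put $\delta=\kappa^{-1/2}$, so that $\phi=q\delta$ and $q/(\kappa\phi)=\delta$. Let $e=\bar u-u$ and $\xi=\lambda+V$. By (2.1),
$$a=\lambda-r-e,\qquad b_j=\lambda-d_j,\qquad \xi^+=\xi-\alpha(r+D).$$
Define
$$\Phi=\tfrac12\big(\|\xi\|^2+\|V\|^2+\|u\|^2+\|v\|^2\big)+\tfrac\delta4\|V\|^2 .$$
Expanding as in (3.9) gives
$$\frac{\Phi^+-\Phi}\alpha=-\langle a,\bar u\rangle-\langle b,\bar v\rangle-\|r\|^2-\|e\|^2-\|d\|^2+\frac\delta2\langle V,D\rangle+\alpha R,$$
where
$$R=\tfrac12\big(\|r+D\|^2+(1+\tfrac\delta2)\|D\|^2+\|e\|^2+\|d\|^2\big).$$

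By (2.2), $q\ge2$ and $\|\bar V\|^2\le q\|\bar v\|^2$,
$$\langle b,\bar v\rangle\ge\tfrac\delta4\|V+D\|^2+\tfrac\delta2\big(\|\bar v\|^2+\|\hat b\|^2\big).$$
With $Z=\|r\|^2+\|e\|^2+\|d\|^2+\frac\delta4\|D\|^2$, it follows that
$$\frac{\Phi^+-\Phi}\alpha\le-Z-\tfrac\delta4\|V\|^2-\tfrac\delta2\big(\|\bar v\|^2+\|\hat b\|^2\big)+\alpha R .$$
Since $\|D\|^2\le\min\{q,4\sqrt\kappa\}Z$, we have $R\le Z+2\|D\|^2\le9\min\{q,\sqrt\kappa\}Z$. Thus $\alpha R\le Z/2$, and
$$\Phi^+\le\Phi-\frac{\alpha\delta}4\Sigma,\qquad \Sigma=\|r\|^2+\|e\|^2+\|d\|^2+\|V\|^2+\|\bar v\|^2+\|\hat b\|^2 .$$

The identities $\xi=\hat b+D/q+V$, $\ u=r-V-e$ and $v=\bar v-d$ give $\Phi\le5\Sigma$. Therefore $\Phi^+\le(1-\alpha\delta/20)\Phi$. As $\Phi$ is a positive definite quadratic form in $w$, we get $\rho\le1-\alpha\delta/40$ and $K\le80/(\alpha\delta)$. □

**Theorem 3.4** *Let $q\ge2$, $\kappa\ge1$ and $\mathcal S\in\{\mathcal Q,\mathcal C\}$. Write $K_i(\mathcal S)=\inf_{\Pi\in\mathcal P_i}K(\Pi,\mathcal S)$. Up to absolute constant factors,*
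$$K_1(\mathcal S)\asymp q\sqrt\kappa,\qquad K_2(\mathcal S)\asymp\min\{\kappa,q\sqrt\kappa\},\qquad K_3(\mathcal S)\asymp\min\{\kappa,\sqrt{q\kappa}\}.$$
*Moreover, if $\kappa\ge64q$, then*
$$K^*\le K_3(\mathcal C)\le\big(1+24(q/\kappa)^{1/4}\big)K^* .$$

**Proof** The lower bounds follow from Theorems 3.1 and 3.2 and Lemma 2.1.

In Lemma 3.4, first take $\alpha=1/(18q)$. For $\tau=-1$ and $s=2$, equation (1.4) gives $\bar\alpha=2-2\sqrt{q/(q+1)}\ge1/(q+1)$. So these parameters belong to $\mathcal P_1$, and $K_1(\mathcal C)\le1440\,q\sqrt\kappa$.

Taking $\alpha=1/(18\sqrt\kappa)$ instead gives $K_2(\mathcal C)\le1440\,\kappa$. Since $\mathcal P_1\subset\mathcal P_2\subset\mathcal P_3$, this settles $K_1$ and $K_2$, and also $K_3$ for $\kappa<64q$.

For $\kappa\ge64q$, the remaining assertions follow from Lemma 3.3 and $\sqrt{\chi\kappa}\le K^*$. □

## 4 Numerical Values

Table 1 evaluates formula (1.5); it does not report runs of the algorithm. Unmarked entries in the rows indexed by $q$ are the optimal values on $\mathcal Q$, rounded. For entries marked †, we have $\kappa<\chi$, and the optimum lies between the entry and the entry plus 4.

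**Table 1:** Values of $K^*$.

| | $\chi$ | $\kappa=10$ | $\kappa=10^2$ | $\kappa=10^4$ |
|---|---|---|---|---|
| $q=2$ | 5.8 | 7.8 | 24.5 | 241.9 |
| $q=3$ | 9.9 | 9.95 | 31.8 | 315.1 |
| $q=10$ | 38.0 | 10† | 61.8 | 616.7 |
| $q=100$ | 398.0 | 10† | 100† | 1995.4 |
| Peaceman–Rachford bound $\sqrt\kappa$ | | 3.2 | 10 | 100 |

As an example, take $q=2$ and $\kappa=1+90/\chi\approx16.44$, so that $K^*=10$. Rule (3.1) gives $\beta\approx1.929\mu$, $s\approx1.885$ and $\alpha\approx0.533$. The three inequalities (3.2) all hold with equality. The worst-case rate on $\mathcal Q$ is $9/11$, and no parameter vector in $\mathcal P_3$ gives a smaller one.

## 5 Conclusions

For the sharing problem (1.1), enlarging the parameter domain of [1] improves the best worst-case $K$ by a factor of order $\max\{\sqrt q,\ q/\sqrt\kappa\}$, and by no more. Even then, P3SADMM misses the $\sqrt\kappa$ guarantee of Peaceman–Rachford splitting by a factor of order $\sqrt{\min\{q,\kappa\}}$.

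The optimal rate is determined exactly for quadratic programs with $\kappa\ge\chi$. For $\kappa<\chi$, an additive gap of at most 4 in $K$ remains. For nonquadratic functions, we have determined the order and the leading constant as $\kappa/q\to\infty$, but not the exact value. All results concern constant parameters and one extension factor common to all variables, as in [1].

## References

[1] Y. Shen, Y. Zuo, A. Yu. A partial PPa S-ADMM for multi-block for separable convex optimization with linear constraints. Preprint.

[2] Y. Shen, X. Zhang, X. Zhang. A partial PPA block-wise ADMM for multi-block linearly constrained separable convex optimization. Optimization, 2020. DOI: 10.1080/02331934.2020.1728756.

[3] B. He, L. Hou, X. Yuan. On full Jacobian decomposition of the augmented Lagrangian method for separable convex programming. SIAM J. Optim., 25, 2015.

[4] W. Deng, M.-J. Lai, Z. Peng, W. Yin. Parallel multi-block ADMM with o(1/k) convergence. J. Sci. Comput., 71, 2017.

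[5] J. Bai, J. Li, F. Xu, H. Zhang. Generalized symmetric ADMM for separable convex optimization. Comput. Optim. Appl., 70, 2018.

[6] M. Hong, Z.-Q. Luo. On the linear convergence of the alternating direction method of multipliers. Math. Program., 162, 2017.

[7] E. Ghadimi, A. Teixeira, I. Shames, M. Johansson. Optimal parameter selection for the alternating direction method of multipliers (ADMM): quadratic problems. IEEE Trans. Automat. Control, 60, 2015.

[8] R. Nishihara, L. Lessard, B. Recht, A. Packard, M. I. Jordan. A general analysis of the convergence of ADMM. Proceedings of ICML, 2015.

[9] P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans. Automat. Control, 62, 2017.

[10] H. Choi, W. Choi. A linear convergence result for the Jacobi-proximal alternating direction method of multipliers. arXiv:2503.18601, 2025.

[11] Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.

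[12] S. Boyd, N. Parikh, E. Chu, B. Peleato, J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. Found. Trends Mach. Learn., 3, 2011.

[13] P. Tseng. Applications of a splitting algorithm to decomposition in convex programming and variational inequalities. SIAM J. Control Optim., 29, 1991.

[14] M. Marden. Geometry of Polynomials, 2nd ed. American Mathematical Society, 1966.
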